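# Minimum team mean-squared error estimation and filtering in Gaussian models: a short proof by local regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afshari and Mahajan determined the estimates that minimize a coupled, positive definite mean-squared error when several agents observe a state through jointly Gaussian common and local measurements. Their proof rests on Radner's optimality conditions for teams and on a matrix lemma of Sandell and Athans. We give a self-contained proof that needs neither. We take an arbitrary strategy of finite cost and regress each agent's estimate on that agent's own innovation. A one-line identity, which is a form of Bussgang's theorem, shows that the resulting linear strategy is at least as good. The gain equations, their solvability and the minimum error then come from ordinary least squares. We also deduce the two filtering theorems of Afshari and Mahajan for linear Gaussian systems with delayed sharing over a strongly connected graph. For these we quote only the classical Kalman filter and, in the infinite horizon case, its convergence under stabilizability and detectability.

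## I. Introduction

When vehicles in a formation estimate their positions, the relative errors matter as well as the individual ones. The cost then couples estimates that are computed from different data, and the agents' conditional means are in general not optimal. Afshari and Mahajan [1] call the optimal estimates *minimum team mean-squared error* (MTMSE) estimates, and they find them in closed form for Gaussian models. The substance of their result is that no nonlinear strategy beats the best linear one.

The two-agent example of [1] already shows why this is so. Let $y_i=x+v_i$ for $i\in\{1,2\}$, where $x\sim\mathcal N(0,1)$ and $v_1,v_2\sim\mathcal N(0,\sigma^2)$ are independent. Given any square-integrable estimates $\hat z_i=g_i(y_i)$, write

$$
\hat z_i=F_iy_i+d_i,\qquad F_i=\frac{\mathbb E[\hat z_iy_i]}{1+\sigma^2}.
$$

The remainder $d_1$ is a function of $y_1$ and is orthogonal to $y_1$. Since $\mathbb E[x\mid y_1]$ and $\mathbb E[y_2\mid y_1]$ are multiples of $y_1$, it is also orthogonal to $x$ and $y_2$. The same reasoning applies to $d_2$. Both remainders are therefore orthogonal to both linear errors $x-F_jy_j$. Deleting them cannot increase any positive semi-definite quadratic cost of the errors.

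This observation gives the general result. We treat estimation in Sec. II and filtering in Sec. III, and compare the proof with earlier ones in Sec. IV.

### A. Literature overview

The optimality of linear strategies in static Gaussian teams with quadratic cost is due to Radner [2]. The proof in [1] invokes his theorem that the agents' best-response conditions suffice for team optimality. It then checks these conditions on a linear candidate, uses [3, Lemma 1] to solve the gain equations, and evaluates the minimum error in a separate calculation.

The simplest earlier proof of linear optimality that we know, and the closest to ours, is that of Gattami [4, Theorem 1]; see also [5]. It projects the target onto the linear strategies in a cost-weighted inner product. The optimality conditions of this projection show that each block of the weighted error is independent of the corresponding agent's data, which rules out nonlinear improvements. You and Zhang [6, Appendix] use a similar verification to cover singular covariance and cost matrices. All these arguments find an optimal candidate first and then certify it.

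Our tool comes from the study of nonlinear distortion. Bussgang's theorem [7] implies that a square-integrable function of a Gaussian signal is a linear term plus a remainder that is uncorrelated with every jointly Gaussian variable. See [8] for the vector version. We claim no novelty for this identity, and we prove the form we need. We do not know of its earlier use for the present purpose, though so elementary a step may have been noticed before.

### B. Contributions of the paper

The contribution is the proof. Theorems 1–3 below are Theorems 1–3 of [1], with singular covariances and the first few time steps made explicit. The proof of Theorem 1 has two steps.

1. One identity reduces arbitrary strategies to strategies of the asserted form (Lemma 1). It treats one agent at a time, and it involves no optimal candidate, no optimality condition and no weight matrix.
2. One least-squares calculation gives the gain equations, the invertibility of their coefficient matrix and the minimum error (Appendix A).

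No result from [1] or from team theory is assumed.

### C. Notation

We largely keep the notation of [1]. The vector $\operatorname{vec}(M_1,\dots,M_n)$ stacks the columns of $M_1,\dots,M_n$ in order. The symbols $\otimes$, $M^\dagger$ and $\mathbf I$ denote the Kronecker product, the Moore–Penrose inverse and an identity matrix. We write $\|a\|_S^2=a^\top Sa$ and $y(1{:}t)=\operatorname{vec}(y(1),\dots,y(t))$. Random vectors $a$ and $b$ are *orthogonal* if $\mathbb E[ab^\top]=0$.

We use the Gaussian conditioning formula. If $(a,b)$ is jointly Gaussian with zero mean, then

$$
\mathbb E[a\mid b]=\mathbb E[ab^\top]\,\operatorname{var}(b)^\dagger\, b,
\quad\text{and } a-\mathbb E[a\mid b]\text{ is independent of } b. \tag{1}
$$

## II. MTMSE estimation

### A. Model and problem formulation

Let $N=\{1,\dots,n\}$ be the set of agents. The state $x$, the common measurement $y_0$ and the local measurements $y_1,\dots,y_n$ are jointly Gaussian vectors with zero mean. Their covariance may be singular, and $y_0$ may be empty. Agent $i$ forms an estimate $\hat z_i=g_i(y_0,y_i)$ of $L_ix$, where $g_i$ is measurable and $L_i$ is a given matrix.

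Let $\hat z=\operatorname{vec}(\hat z_1,\dots,\hat z_n)$, and let $L$ stack $L_1,\dots,L_n$ vertically. The weight matrix $S=[S_{ij}]_{i,j\in N}$ is symmetric and positive definite, and $S_{i\bullet}$ is its $i$-th block row.

**Problem 1.** Find a strategy $g=(g_1,\dots,g_n)$ that minimizes

$$
J(g)=\mathbb E\|Lx-\hat z\|_S^2. \tag{2}
$$

Since $S>0$, the cost is finite exactly when $\hat z$ is square integrable.

### B. Optimal team estimation strategy

Define the common estimate and the innovations by

$$
\hat x_0=\mathbb E[x\mid y_0],\qquad \tilde x=x-\hat x_0,\qquad \tilde y_i=y_i-\mathbb E[y_i\mid y_0].
$$

By (1), the vector $u=\operatorname{vec}(\tilde x,\tilde y_1,\dots,\tilde y_n)$ is Gaussian, has zero mean and is independent of $y_0$. Its covariance blocks are

$$
P_0=\mathbb E[\tilde x\tilde x^\top],\qquad
\hat\Theta_i=\mathbb E[\tilde x\tilde y_i^\top]=\operatorname{cov}(x,\tilde y_i),\qquad
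\hat\Sigma_{ij}=\mathbb E[\tilde y_i\tilde y_j^\top].
$$

The pairs $(y_0,y_i)$ and $(y_0,\tilde y_i)$ determine each other, and $\tilde y_i$ is part of $u$. Independence and (1) therefore give

$$
\mathbb E[u\mid y_0,y_i]=\mathbb E[u\mid\tilde y_i]=\mathbb E[u\tilde y_i^\top]\,\hat\Sigma_{ii}^\dagger\,\tilde y_i. \tag{3}
$$

For gain matrices $F_1,\dots,F_n$, put $F=\operatorname{vec}(F_1,\dots,F_n)$ and

$$
\hat z_i^F=L_i\hat x_0+F_i\tilde y_i,\qquad i\in N. \tag{4}
$$

These estimates are admissible. We denote their cost by $q(F)$.

**Lemma 1 (Local regression).** *Let $g$ be any strategy of finite cost, with estimates $\hat z$, and set*

$$
F_i=\mathbb E[\hat z_i\tilde y_i^\top]\,\hat\Sigma_{ii}^\dagger,\qquad i\in N. \tag{5}
$$

*Then $\hat z-\hat z^F$ is orthogonal to $u$, and*

$$
J(g)=q(F)+\mathbb E\|\hat z-\hat z^F\|_S^2. \tag{6}
$$

*Proof.* Since $\hat z_i$ is a function of $(y_0,y_i)$, conditioning on this pair and using (3) gives

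$$
\mathbb E[\hat z_iu^\top]=\mathbb E[\hat z_i\tilde y_i^\top]\,\hat\Sigma_{ii}^\dagger\,\mathbb E[\tilde y_iu^\top]=F_i\,\mathbb E[\tilde y_iu^\top]=\mathbb E[\hat z_i^Fu^\top], \tag{7}
$$

where the last step uses $\mathbb E[\hat x_0u^\top]=0$. This is the first claim. The error $Lx-\hat z^F$ has blocks $L_i\tilde x-F_i\tilde y_i$, so it is linear in $u$. Hence the cross term in $\mathbb E\|(Lx-\hat z^F)-(\hat z-\hat z^F)\|_S^2$ vanishes, which gives (6). ∎

It remains to minimize the quadratic function $q$. Define

$$
\Gamma=[\hat\Sigma_{ij}\otimes S_{ij}]_{i,j\in N},\qquad
\eta=\operatorname{vec}(S_{1\bullet}L\hat\Theta_1,\dots,S_{n\bullet}L\hat\Theta_n). \tag{8}
$$

**Theorem 1.** *In the Gaussian model of Sec. II-A, with $S>0$, the equations*

$$
\sum_{j\in N}\big[S_{ij}F_j\hat\Sigma_{ji}-S_{ij}L_j\hat\Theta_i\big]=0,\qquad i\in N, \tag{9}
$$

*have a solution. For any solution, the estimates $\hat z_i=L_i\hat x_0+F_i\tilde y_i$ are optimal for Problem 1, and every optimal strategy agrees with them almost surely. The minimum error is*

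$$
J^*=\operatorname{Tr}(L^\top SLP_0)-\eta^\top\Gamma^\dagger\eta. \tag{10}
$$

*If every $\hat\Sigma_{ii}$ is positive definite, then so is $\Gamma$. In that case $\Gamma^\dagger=\Gamma^{-1}$, and $F=\Gamma^{-1}\eta$ is the only solution of (9).*

The least-squares calculation that completes the proof is in Appendix A.

For the example of Sec. I, take $S_{11}=S_{22}=1+\lambda/4$ and $S_{12}=\lambda/4$ with $\lambda>0$. Then (9) gives

$$
F_1=F_2=\frac{1+\lambda/2}{1+\lambda/2+(1+\lambda/4)\sigma^2},
$$

in agreement with [1].

## III. MTMSE filtering

### A. Model and problem formulation

For $t\ge1$ and $i\in N$, let

$$
x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t), \tag{11}
$$

where $x(1)\sim\mathcal N(0,\Sigma_x)$, $w(t)\sim\mathcal N(0,Q)$ and $v_i(t)\sim\mathcal N(0,R_i)$. Stacking over the agents gives $y(t)=Cx(t)+v(t)$. Put $R=\operatorname{diag}(R_1,\dots,R_n)$.

The agents retain their information and forward it over a strongly connected directed graph whose edges have positive integer delays. Let $\ell_{ji}$ be the least total delay from $j$ to $i$, with $\ell_{ii}=0$. At time $t$, agent $i$ thus knows

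$$
I_i(t)=\{y_j(r): j\in N,\ 1\le r\le t-\ell_{ji}\},
$$

and it forms an estimate $\hat z_i(t)=g_{i,t}(I_i(t))$. Let $\tau=\max_{i,j}\ell_{ji}$ be the weighted diameter, with $\tau=1$ if $n=1$.

The assumptions are those of [1]:

- **(A1)** $S>0$.
- **(A2)** $R_i>0$ for all $i$, $Q\ge0$ and $\Sigma_x\ge0$.
- **(A3)** The vectors $x(1)$, $w(t)$ and $v_i(t)$, for $t\ge1$ and $i\in N$, are mutually independent.
- **(A4)** $(A,Q^{1/2})$ is stabilizable.
- **(A5)** $(A,C)$ is detectable.

**Problem 2 (Finite horizon).** Minimize $J_T(g)=\sum_{t=1}^T\mathbb E\|Lx(t)-\hat z(t)\|_S^2$ over all measurable strategies.

**Problem 3 (Infinite horizon).** Minimize $\limsup_{T\to\infty}J_T(g)/T$ over all measurable strategies.

### B. Recursive expressions for the innovations and covariances

As in [1], which credits the device to Witsenhausen [9], we express everything through a delayed state. For a given $t$, let

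$$
s=\max\{1,\,t-\tau+1\}.
$$

Every agent knows $I^{\rm com}(t)=y(1{:}s-1)$, which is empty when $s=1$. Let $I_i^{\rm loc}(t)$ stack the other measurements in $I_i(t)$. These are the $y_j(r)$ with $s\le r\le t-\ell_{ji}$, ordered by $r$ and then by $j$.

The predictor $\hat x(t)=\mathbb E[x(t)\mid y(1{:}t-1)]$ and its error covariance $P(t)$ obey the classical Kalman recursions [10, Ch. 3]. Starting from $\hat x(1)=0$ and $P(1)=\Sigma_x$,

$$
\hat x(t+1)=A\hat x(t)+AK(t)[y(t)-C\hat x(t)], \tag{12}
$$

$$
P(t+1)=M(t)P(t)M(t)^\top+AK(t)RK(t)^\top A^\top+Q, \tag{13}
$$

where $K(t)=P(t)C^\top[CP(t)C^\top+R]^{-1}$ and $M(t)=A(\mathbf I-K(t)C)$.

For $r\ge s$, let $\omega_s(r)=\sum_{k=s}^{r-1}A^{r-1-k}w(k)$. Iterating (11) gives

$$
x(t)=A^{t-s}x(s)+\omega_s(t),\qquad
I_i^{\rm loc}(t)=C_i^{\rm loc}x(s)+w_i^{\rm loc}+v_i^{\rm loc}. \tag{14}
$$

Here $C_i^{\rm loc}$, $w_i^{\rm loc}$ and $v_i^{\rm loc}$ stack $C_jA^{r-s}$, $C_j\omega_s(r)$ and $v_j(r)$, respectively, in the order used for $I_i^{\rm loc}(t)$. Their dependence on $t$ is suppressed. Set

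$$
\begin{aligned}
\Sigma^w&=\operatorname{var}(\omega_s(t)), & P_i^\sigma&=\operatorname{cov}(\omega_s(t),w_i^{\rm loc}),\\
P_{ij}^w&=\operatorname{cov}(w_i^{\rm loc},w_j^{\rm loc}), & P_{ij}^v&=\operatorname{cov}(v_i^{\rm loc},v_j^{\rm loc}).
\end{aligned}
$$

For $t\ge\tau$, these four matrices, $C_i^{\rm loc}$ and $A^{t-s}=A^{\tau-1}$ do not depend on $t$.

The next lemma allows any linear predictor of $x(s)$, so it serves for both horizons.

**Lemma 2.** *Assume (A2) and (A3). Let $\xi$ be a linear function of $I^{\rm com}(t)$, and let $X=\operatorname{var}(x(s)-\xi)$. The residuals $e_0=x(t)-A^{t-s}\xi$ and $e_i=I_i^{\rm loc}(t)-C_i^{\rm loc}\xi$ have zero mean, and for $i,j\in N$,*

$$
\begin{aligned}
\mathbb E[e_0e_0^\top]&=A^{t-s}X(A^{t-s})^\top+\Sigma^w,\\
\mathbb E[e_0e_i^\top]&=A^{t-s}X(C_i^{\rm loc})^\top+P_i^\sigma,\\
\mathbb E[e_ie_j^\top]&=C_i^{\rm loc}X(C_j^{\rm loc})^\top+P_{ij}^w+P_{ij}^v.
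\end{aligned}\tag{15}
$$

*Moreover, $\mathbb E[x(t)\mid I^{\rm com}(t)]=A^{t-s}\hat x(s)$ and $\mathbb E[I_i^{\rm loc}(t)\mid I^{\rm com}(t)]=C_i^{\rm loc}\hat x(s)$.*

*Proof.* The noise terms in (14) have zero mean and involve only $w(k)$ and $v(k)$ with $k\ge s$. By (A3), they are jointly independent of $(x(s),I^{\rm com}(t))$, and the $w$-terms are independent of the $v$-terms. The residuals are the right-hand sides of (14) with $x(s)-\xi$ in place of $x(s)$, so (15) follows. Conditioning (14) on $I^{\rm com}(t)$ gives the last claim. ∎

### C. Main result for Problem 2

Let $P_0(t)$, $\hat\Theta_i(t)$ and $\hat\Sigma_{ij}(t)$ be the three right-hand sides of (15) at $X=P(s)$. Form $\Gamma(t)$ and $\eta(t)$ from them as in (8).

**Theorem 2.** *Under (A1)–(A3), each $\Gamma(t)$ is positive definite, and the optimal estimates for Problem 2 are*

$$
\hat z_i(t)=L_iA^{t-s}\hat x(s)+F_i(t)\big[I_i^{\rm loc}(t)-C_i^{\rm loc}\hat x(s)\big]. \tag{16}
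$$

*Here $F(t)=\Gamma(t)^{-1}\eta(t)$ is the unique solution of (9) with coefficients $\hat\Sigma_{ij}(t)$ and $\hat\Theta_i(t)$. The minimum cost is*

$$
J_T^*=\sum_{t=1}^TJ^*(t),\qquad
J^*(t)=\operatorname{Tr}(L^\top SLP_0(t))-\eta(t)^\top\Gamma(t)^{-1}\eta(t).
$$

*Proof.* The rules used at time $t$ affect only the $t$-th term of $J_T$. Minimizing that term is Problem 1 with $x=x(t)$, $y_0=I^{\rm com}(t)$ and $y_i=I_i^{\rm loc}(t)$. Lemma 2 with $\xi=\hat x(s)$ identifies $\tilde x=e_0$ and $\tilde y_i=e_i$, and gives their covariances. The matrix $P_{ii}^v$ is block diagonal with blocks among the $R_j$, so $\hat\Sigma_{ii}(t)\ge P_{ii}^v>0$. Now apply Theorem 1 and sum over $t$. ∎

### D. Main result for Problem 3

We quote the classical convergence theorem for the single-agent Kalman filter [10, Sec. 4.4]. Under (A2), (A4) and (A5), for every $\Sigma_x\ge0$, the sequence (13) converges to the unique positive semi-definite fixed point $\bar P$ of that recursion. With $\bar K=\bar PC^\top[C\bar PC^\top+R]^{-1}$, the matrix $\bar M=A(\mathbf I-\bar KC)$ has spectral radius less than one.

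Let $\bar P_0$, $\bar\Theta_i$ and $\bar\Sigma_{ij}$ be the right-hand sides of (15) for $t\ge\tau$ and $X=\bar P$. Form $\bar\Gamma$ and $\bar\eta$ from them as in (8). Define the constant-gain predictor by

$$
\bar x(1)=0,\qquad \bar x(t+1)=A\bar x(t)+A\bar K[y(t)-C\bar x(t)]. \tag{17}
$$

**Theorem 3.** *Under (A1)–(A5), $\bar\Gamma$ is positive definite, and $\bar F=\bar\Gamma^{-1}\bar\eta$ is the unique solution of (9) with coefficients $\bar\Sigma_{ij}$ and $\bar\Theta_i$. The time-homogeneous strategy*

$$
\hat z_i(t)=L_iA^{\tau-1}\bar x(t-\tau+1)+\bar F_i\big[I_i^{\rm loc}(t)-C_i^{\rm loc}\bar x(t-\tau+1)\big],\qquad t\ge\tau, \tag{18}
$$

*with any square-integrable estimates for $t<\tau$, is optimal for Problem 3. The minimum average cost is*

$$
\bar J^*=\operatorname{Tr}(L^\top SL\bar P_0)-\bar\eta^\top\bar\Gamma^{-1}\bar\eta.
$$

The proof is in Appendix B.

## IV. Discussion of the results

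### A. Comparison with earlier proofs

Compared with [1], the proof does without Radner's sufficiency theorem, differentiation under the expectation, the lemma of [3] and the separate evaluation of the minimum error.

Gattami's proof [4] is also short. It shares with ours the use of Gaussian independence and the expansion of a square. To exclude nonlinear strategies, however, it first solves the coupled linear problem by a weighted projection, and then extracts each agent's optimality condition. It minimizes a second time, by differentiating a trace, to obtain the gain equations [4, Proposition 1]. Those two results do not state the common/local form (4), the invertibility of $\Gamma$ or the value (10).

Here the projection and its optimality conditions are replaced by the explicit, uncoupled formula (5), and the form (4) comes with it. The cost is minimized only once, in finite dimensions.

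### B. Several costs at once

The difference between the two approaches is clearest when there are several costs. The gains (5) do not depend on $S$, so one linearization serves for all of them.

Suppose that $y_0$ is empty and $\hat z$ is square integrable, and let $d=\hat z-\hat z^F$ with $F$ as in (5). Let $W$ be any symmetric matrix, partitioned according to $(x,\hat z)$, with $W_{22}\ge0$. Put $a=\operatorname{vec}(x,\hat z)$ and $a^F=\operatorname{vec}(x,\hat z^F)$. Since $a^F$ is linear in $u$ and $d$ is orthogonal to $u$,

$$
\mathbb E[a^\top Wa]=\mathbb E[(a^F)^\top Wa^F]+\mathbb E[d^\top W_{22}d]\ \ge\ \mathbb E[(a^F)^\top Wa^F].
$$

Thus, among square-integrable strategies, linear ones suffice for minimizing one such cost subject to upper bounds on any number of others. For finitely many constraints, [4, Theorem 2] reaches this conclusion through Lagrange duality and a minimax theorem.

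### C. Two details in the filtering proofs

In [1], the positivity of $\hat\Sigma_{ii}(t)$ is deduced from $P(t)>0$. The latter can fail under (A2), for instance when $\Sigma_x=Q=0$, so we use the measurement noise instead.

The proof in [1] also evaluates the steady-state strategy with the covariances of the time-varying filter. The predictors (12) and (17) generally have different error covariances, and Appendix B shows that the two have the same limit. Neither point changes the theorems.

## V. Conclusion

In a Gaussian model, regressing an agent's estimate on its own innovation preserves the correlation of that estimate with every innovation in the system. This fact gives the structure of MTMSE estimates, and least squares gives the gains and the minimum error. The filtering results follow by applying the same theorem at each time step.

## Appendix A. Proof of Theorem 1

Let $\Phi=\operatorname{diag}(\tilde y_1^\top\otimes\mathbf I,\dots,\tilde y_n^\top\otimes\mathbf I)$, where the $i$-th identity matrix has the dimension of $\hat z_i$. Then $\Phi F=\operatorname{vec}(F_1\tilde y_1,\dots,F_n\tilde y_n)$.

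The $(i,j)$ block of $\Phi^\top S\Phi$ is $\tilde y_i\tilde y_j^\top\otimes S_{ij}$, and the $i$-th block of $\Phi^\top SL\tilde x$ is $\operatorname{vec}(S_{i\bullet}L\tilde x\tilde y_i^\top)$. Hence $\Gamma=\mathbb E[\Phi^\top S\Phi]\ge0$ and $\eta=\mathbb E[\Phi^\top SL\tilde x]$, and

$$
q(F)=\mathbb E\|L\tilde x-\Phi F\|_S^2=\operatorname{Tr}(L^\top SLP_0)-2\eta^\top F+F^\top\Gamma F. \tag{19}
$$

(Writing $\Gamma$ as a Gram matrix is the familiar device from the probabilistic proof of the Schur product theorem.)

Suppose that $\Gamma G=0$, where $G=\operatorname{vec}(G_1,\dots,G_n)$. Then $\mathbb E\|\Phi G\|_S^2=0$, so $\Phi G=0$ almost surely. This has three consequences.

1. We have $G^\top\eta=0$. Thus $\eta$ is orthogonal to the kernel of the symmetric matrix $\Gamma$, and $\Gamma F=\eta$ has the solution $F^*=\Gamma^\dagger\eta$.
2. All solutions of $\Gamma F=\eta$ give the same estimates (4) almost surely.
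3. We have $G_i\hat\Sigma_{ii}=\mathbb E[(G_i\tilde y_i)\tilde y_i^\top]=0$ for each $i$. If every $\hat\Sigma_{ii}$ is positive definite, then $G=0$, and so $\Gamma>0$.

Completing the square in (19) gives

$$
q(F)=J^*+(F-F^*)^\top\Gamma(F-F^*),
$$

with $J^*$ as in (10). So $q$ has minimum $J^*$, attained exactly at the solutions of $\Gamma F=\eta$. This system is (9), because $(\hat\Sigma_{ij}\otimes S_{ij})\operatorname{vec}(F_j)=\operatorname{vec}(S_{ij}F_j\hat\Sigma_{ji})$.

Finally, (6) shows that every strategy of finite cost satisfies $J(g)\ge J^*$. Equality holds exactly when $\hat z=\hat z^F$ almost surely for a solution $F$ of (9). ∎

## Appendix B. Proof of Theorem 3

For the system started with $\Sigma_x=\bar P$, we have $\Gamma(\tau)=\bar\Gamma$. Theorem 2 therefore gives $\bar\Gamma>0$ and the claim about $\bar F$. Neither $\bar\Gamma$ nor $\bar\eta$ depends on $\Sigma_x$, which is arbitrary from now on.

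*Step 1: Lower bound.* By Theorem 2, every strategy satisfies $J_T(g)\ge\sum_{t=1}^TJ^*(t)$. Since $P(t)\to\bar P$, the right-hand sides of (15) are continuous in $X$, and $\bar\Gamma$ is invertible, we have $J^*(t)\to\bar J^*$. Hence $\liminf_{T\to\infty}J_T(g)/T\ge\bar J^*$.

*Step 2: Achievability.* By (11) and (17),

$$
x(t+1)-\bar x(t+1)=\bar M[x(t)-\bar x(t)]-A\bar Kv(t)+w(t),
$$

and the three terms on the right are independent. Let $X(t)=\operatorname{var}(x(t)-\bar x(t))$. Taking covariances and subtracting the fixed-point equation for $\bar P$ gives

$$
X(t+1)-\bar P=\bar M\,[X(t)-\bar P]\,\bar M^\top.
$$

Since $\bar M$ has spectral radius less than one, $X(t)\to\bar P$.

For $t\ge\tau$, the error of agent $i$ under (18) is $L_ie_0-\bar F_ie_i$, where $e_0$ and $e_i$ are the residuals of Lemma 2 with $\xi=\bar x(s)$. The expansion (19) uses only second moments, so it holds with $(e_0,e_1,\dots,e_n)$ in place of $(\tilde x,\tilde y_1,\dots,\tilde y_n)$. These moments are given by (15) at $X=X(s)$. The cost at time $t$ therefore tends to

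$$
\operatorname{Tr}(L^\top SL\bar P_0)-2\bar\eta^\top\bar F+\bar F^\top\bar\Gamma\bar F=\bar J^*.
$$

Every per-step cost is finite, so the time averages also tend to $\bar J^*$. ∎
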